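# Feature Maps with Error O(n/l) and Cost Sublinear in l for Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yang, King and Lyu showed that $l$ data-dependent features approximate a shift-invariant kernel matrix on $n$ points with spectral error $O(n/l)$. This rate is optimal, and their method and its Nyström-type competitors all spend at least $l$ operations per point on each pass over the features. We show that the same error is attainable at polynomially smaller cost. For the Gaussian, Laplacian, Cauchy and Matérn kernels in dimension $m=l^{o(1)}$, we construct $l$ features in factored form, and multiply by them, in about $l^{0.81}$ operations per point when $n\ge l^2$. The exponent tends to $2/3$ as $n$ becomes a larger power of $l$. For radial kernels, a polynomial gain persists up to dimension $l^{1-\Omega(1)}$. As an application, we approximately solve kernel ridge regression with a constant ridge in $n^{1.98+o(1)}$ time in dimension $n^{o(1)}$, with no assumption on the spectrum.

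## 1 Introduction

A feature map replaces the kernel matrix $\mathbf K$ of points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ by a product $\mathbf G\mathbf G^T$. Iterative training and prediction then reduce to the products $\mathbf G\mathbf w$ and $\mathbf G^T\mathbf y$. For shift-invariant kernels, the main theorem of [Chen *et al.*, 2015] compresses $l^2$ Random Kitchen Sinks (RKS) features into $\mathbf G\in\mathbb R^{n\times l}$ with
$$\|\mathbf K-\mathbf G\mathbf G^T\|=O(n/l).\tag{1}$$

The rate cannot be improved, because $l+1$ distant groups of equally many coincident points give $\lambda_{l+1}(\mathbf K)\approx n/(l+1)$. What can be improved is the cost. Nyström methods now attain Eq. (1) from about $nl$ kernel evaluations. This looks like a natural limit, since $\mathbf G$ has $nl$ entries.

We go below this limit by giving $\mathbf G$ a structure that lets us use it without writing it out. Our contributions are as follows:

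- First, we give a feature map with two parameters $p$ and $d$ and error $\tilde O(n/(p\sqrt d))$. It has $O(pd)$ features, but they are grouped into Kronecker products (Theorem 1).
- Second, we obtain Eq. (1) with $l$ features at a cost per point of $\tilde O(m^{0.6}l^{0.81})$ when $n\ge l^2$ and $m\le\sqrt l$. For larger $n$ the cost is $\tilde O((ml)^{2/3}l^{\gamma})$ for any $\gamma>0$. For radial kernels it is $\tilde O(m^{1/3}l^{2/3+\gamma})$ for all $m\le l$ (Theorems 2 and 3). These bounds cover both the construction and each product.
- Third, we derive a subquadratic algorithm for kernel ridge regression (KRR) that applies even when $\mathbf K$ has $\Omega(n)$ eigenvalues above the ridge (Theorem 4).

The speedups hold for the following kernels $k(\mathbf x-\mathbf y)$, which we call *admissible*:

- the Laplacian kernel $e^{-\|\mathbf z\|_1}$;
- the Cauchy kernel $\prod_i(1+z_i^2)^{-1}$;
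- the *radial* kernels $\int e^{-\sigma\|\mathbf z\|^2/2}\,\nu(d\sigma)$, where $\nu$ is a probability measure on $[0,\infty)$ with a finite moment of some positive order.

The last class contains the Gaussian, Matérn and rational quadratic kernels. All three kernels named by Chen *et al.* are therefore covered.

Section 2 reviews earlier work. Section 3 gives the algorithms and their analysis, and Section 4 concludes.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\mathbf A^*$ for the conjugate transpose, and $\preccurlyeq$ for the semidefinite order. For $\boldsymbol\omega\in\mathbb R^m$, let $\mathbf D(\boldsymbol\omega)$ be the unitary diagonal matrix with entries $e^{\mathrm i\langle\boldsymbol\omega,\mathbf x_j\rangle}$. The bandwidth is absorbed into the data, and $\Delta\ge2$ bounds all $\|\mathbf x_i-\mathbf x_j\|_\infty$. The symbol $\tilde O$ hides powers of $\log(n\Delta)$. Constants may depend on the kernel, on $\gamma$, and on a fixed failure probability $\delta$.

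We work in exact arithmetic. Scalar function evaluations and random draws cost $O(1)$, and an eigendecomposition of order $a$ costs $O(a^3)$.

## 2 Related Work

We first discuss maps that ignore the data, and then maps that adapt to it.

### 2.1 Random Feature Maps for Shift-Invariant Kernels

RKS [Rahimi and Recht, 2007] writes $\mathbf K=\mathbb E[\mathbf D(\boldsymbol\omega)\mathbf 1\mathbf 1^T\mathbf D(\boldsymbol\omega)^*]$ and averages $d$ samples. Each sample has norm $n$, so the error is about $n/\sqrt d$, and Eq. (1) takes about $l^2$ features. For radial kernels, Fastfood [Le *et al.*, 2013], as analyzed by [Mahabadi *et al.*, 2026], computes that many features in $\tilde O(m+l^2)$ time per point.

Kernel products can also be computed without features. Entry sampling uses order $l^2$ entries per row for error $n/l$ [Bhattacharjee *et al.*, 2023]. The bounds obtained through density estimation are also at least quadratic in the inverse accuracy [Shah *et al.*, 2025]. The fast Gauss transform [Greengard and Strain, 1991] costs $(\log l)^{O(m)}$ per point. It is faster than our method in very low dimension, but this bound is superpolynomial in $l$ once $m\ge\log l$.

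### 2.2 Subspace Embedding

Chen *et al.* compress RKS features with the range finder of [Halko *et al.*, 2011]. [Ghashami *et al.*, 2016] instead use Frequent Directions [Liberty, 2013]. The Nyström method reaches error $n/l$ with $O(l\log l)$ uniform landmarks [Musco and Musco, 2017], and [Epperly, 2026] gives spectral bounds for randomly pivoted Cholesky. Column sampling needs $\Omega(l)$ columns even when it is adaptive [Bhattacharjee *et al.*, 2026]. To our knowledge, no earlier method attains Eq. (1) in $nl^{1-\Omega(1)}$ time on arbitrary data of dimension $m\gg\log l$.

Several of our ingredients are borrowed:

- The shrinking step and its trace argument are those of Frequent Directions.
- Recompressing after each factor of a product appears in tensor trains [Oseledets, 2011] and, for kernels, in [Gardner *et al.*, 2018].
- Treating a dominant part exactly and sampling the remainder is the principle of Hutch++ [Meyer *et al.*, 2021].
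- Evaluating many bilinear expressions through one matrix product is used in multipoint evaluation [Nüsken and Ziegler, 2004].

Our new step is to run the shrinking inside the sampler of the frequency, and to restart the sampler from the parts that were removed.

## 3 Feature Map with Sublinear Cost

We describe two algorithms and analyze their error. We then apply them to regression and compare running times.

### 3.1 Methods and Algorithms

A *frequency graph* $\Gamma$ is a directed acyclic multigraph with one source $s$ and one sink $t$. Each edge $e$ has a probability $\pi_e$ and a label $\boldsymbol\omega_e\in\mathbb R^m$ with at most one nonzero coordinate. The probabilities leaving each node other than $t$ sum to one. We assume in-degrees at most two, which can be arranged with binary merging trees while at most doubling the number of edges. The *size* $S$ is the number of edges.

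Let $\boldsymbol\omega^v$ be the sum of the labels along a random walk from $v$ to $t$. The graph is *$\eta$-accurate* if
$$\big|\mathbb E\,e^{\mathrm i\langle\boldsymbol\omega^s,\mathbf z\rangle}-k(\mathbf z)\big|\le\eta\qquad\text{whenever }\|\mathbf z\|_\infty\le\Delta .$$
In that case $\mathbf K_\Gamma=\mathbb E[\mathbf D(\boldsymbol\omega^s)\mathbf 1\mathbf 1^T\mathbf D(\boldsymbol\omega^s)^*]$ satisfies $\|\mathbf K-\mathbf K_\Gamma\|\le\eta n$.

RKS follows $d$ independent walks from the source. Algorithm 1 follows all walks at once, keeping at most $p$ columns at each node. It sets the excess aside as a residual $\mathbf R_v$, and later completes random residuals by random walks.

**Algorithm 1: Sweep and restart**

*Input:* data, a graph $\Gamma$, integers $p,d\ge1$, and $\mu\ge0$ (zero unless stated otherwise).
*Output:* $\mathbf F\in\mathbb R^{n\times r}$ with $r\le6pd$, in factored form.

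1. Set $\mathbf A_s=\mathbf 1$. Run steps 2 and 3 for each $v\ne s$ in topological order.
2. Form $\mathbf B_v$ by placing side by side the matrices $\sqrt{\pi_e}\,\mathbf D(\boldsymbol\omega_e)\mathbf A_u$ for the edges $e=(u,v)$. Compute $\mathbf B_v^*\mathbf B_v=\mathbf V\operatorname{diag}(\lambda_i)\mathbf V^*$. Let $\theta_v$ be the $(p+1)$-th largest eigenvalue, or $0$ if there is none.
3. Put $\rho_i=\theta_v/\lambda_i$ if $\lambda_i>\theta_v$, and $\rho_i=1$ otherwise. Set
$$\mathbf A_v=\mathbf B_v\mathbf V\operatorname{diag}(\sqrt{1-\rho_i}),\qquad \mathbf R_v=\mathbf B_v\mathbf V\operatorname{diag}(\sqrt{\rho_i}).$$
In $\mathbf A_v$, keep only the at most $p$ columns with $\rho_i<1$.
4. Put $w_v=\theta_v+\mu$ and $\tau=\sum_{v\ne s}w_v$. Independently for $j=1,\dots,d$, draw $v_j$ with probabilities $w_v/\tau$, and then draw $\boldsymbol\omega_j$ distributed as $\boldsymbol\omega^{v_j}$. Define
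$$\mathbf F_j=\sqrt{\tau/w_{v_j}}\;\mathbf D(\boldsymbol\omega_j)\mathbf R_{v_j}.$$
If $\tau=0$, take $\mathbf F_j=\mathbf 0$.
5. Let $\mathbf F_c=[\mathbf A_t,\mathbf F_1/\sqrt d,\dots,\mathbf F_d/\sqrt d]$ and $\mathbf F=[\operatorname{Re}\mathbf F_c,\operatorname{Im}\mathbf F_c]$.

The matrices $\mathbf F_j$ are never formed. We store $\mathbf A_t$, the residuals, and the $nd$ phases. The features of one point that come from one node are the Kronecker product of a row of $\mathbf R_v$ with a vector of scaled phases. The small matrices of step 3 also define the map at new points.

Algorithm 2 reduces the width to $l\ge4$. It applies the range finder used by Chen *et al.* to a sample of rows.

**Algorithm 2: Compression**

*Input:* $\mathbf F\in\mathbb R^{n\times r}$ and $l\le r$. (If $r<l$, return $\mathbf F$ padded with zero columns.)
*Output:* $\mathbf G\in\mathbb R^{n\times l}$, in factored form.

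1. Estimate the squared row norms of $\mathbf F$ by multiplying it with $O(\log(n/\delta))$ Gaussian vectors. Let $q_i$ be probabilities proportional to the estimates.
2. Draw $N=\lceil36\,l\log(2r/\delta)\rceil$ rows independently with these probabilities. Divide a drawn row $i$ by $\sqrt{Nq_i}$, and stack the results as $\hat{\mathbf F}$.
3. Draw a standard Gaussian $\boldsymbol\Theta\in\mathbb R^{N\times l}$. Let $\mathbf Q\in\mathbb R^{r\times l}$ be the orthonormal factor in a QR decomposition of $\hat{\mathbf F}^T\boldsymbol\Theta$.
4. Return $\mathbf G=\mathbf F\mathbf Q$ without multiplying it out.

### 3.2 Kernel Approximation Analysis

We use three published results. The first is a form of the matrix Bernstein inequality.

**Proposition 1** [Tropp, 2015, Theorem 6.1.1]. *Let $\mathbf Y_1,\dots,\mathbf Y_d$ be i.i.d. Hermitian matrices of order $a$, with $\mathbf 0\preccurlyeq\mathbf Y_j\preccurlyeq b\mathbf I$ and $\|\mathbb E\mathbf Y_j\|\le\beta$. Let $L\ge\log(2a/\delta)$. With probability at least $1-\delta$,*
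$$\Big\|\frac1d\sum_j\mathbf Y_j-\mathbb E\mathbf Y_1\Big\|\le\sqrt{\frac{2b\beta L}{d}}+\frac{2bL}{3d}.$$

It has the following consequence for row sampling. Let $\mathbf A$ have $a$ columns and rows $\mathbf a_i$, and let the probabilities $q_i$ satisfy $\|\mathbf a_i\|^2\le Tq_i$. Let $\boldsymbol\Sigma$ have $N$ independent rows $\mathbf e_i^T/\sqrt{Nq_i}$ with $i\sim q$. If $\mu>0$ and $N\ge12(T/\mu)\log(2a/\delta)$, then with probability at least $1-\delta$,
$$\tfrac12(\mathbf A^*\mathbf A+\mu\mathbf I)\preccurlyeq(\boldsymbol\Sigma\mathbf A)^*(\boldsymbol\Sigma\mathbf A)+\mu\mathbf I\preccurlyeq\tfrac32(\mathbf A^*\mathbf A+\mu\mathbf I).\tag{2}$$
To see this, multiply $\mathbf a_i^*\mathbf a_i/q_i$ on both sides by $(\mathbf A^*\mathbf A+\mu\mathbf I)^{-1/2}$, and take $b=T/\mu$ and $\beta=1$.

**Proposition 2** [Halko *et al.*, 2011, Theorem 10.6, with target rank $\lfloor l/2\rfloor$]. *In step 3 of Algorithm 2, conditionally on $\hat{\mathbf F}$, we have $\mathbb E\|\hat{\mathbf F}(\mathbf I-\mathbf Q\mathbf Q^T)\|\le9\|\hat{\mathbf F}\|_F/\sqrt l$.*

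Let $M(n,p)\ge np$ bound the cost of multiplying an $n\times p$ matrix by a $p\times p$ matrix, and a $p\times n$ matrix by an $n\times p$ matrix.

**Proposition 3** [Le Gall, 2012; Lotti and Romani, 1983]. *One can take $M(n,p)$ to be $O(np^{1.38})$ for $n\ge p$, $O(np^{1.31})$ for $n\ge p^{3/2}$, and $O(np^{1.21})$ for $n\ge p^3$. For every $\gamma>0$ there is a $c$ such that $M(n,p)=O(np^{1+\gamma})$ for $n\ge p^c$.*

These bounds follow by cutting the long dimension into blocks. The rectangular multiplication exponents satisfy $\omega(1,1,1)<2.38$, $\omega(1,1,3/2)<2.81$, $\omega(1,1,3)<4.21$, and $\inf_a(\omega(1,1,a)-a)=1$.

Our first result holds for any kernel with an accurate graph.

**Theorem 1.** *If $\Gamma$ is $\eta$-accurate, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$\|\mathbf K-\mathbf F\mathbf F^T\|\le\eta n+\frac n{p+1}\min\Big\{1,\;2\sqrt{\frac{\log(2n/\delta)}{d}}\Big\}.\tag{3}$$
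*Moreover, $\|\mathbf F\|_F^2\le3n$ always holds.*

*Proof.* Step 3 gives $\mathbf B_v\mathbf B_v^*=\mathbf A_v\mathbf A_v^*+\mathbf R_v\mathbf R_v^*$. The squared singular values of $\mathbf R_v$ are $\min(\lambda_i,\theta_v)$, so
$$\|\mathbf R_v\|^2\le\theta_v,\qquad\|\mathbf R_v\|_F^2\ge(p+1)\theta_v.\tag{4}$$

Define $\Phi_v(\mathbf M)=\mathbb E[\mathbf D(\boldsymbol\omega^v)\mathbf M\mathbf D(\boldsymbol\omega^v)^*]$. This linear map preserves diagonals and positive semidefiniteness, and $\Phi_t$ is the identity. For $u\ne t$, conditioning on the first edge gives
$$\Phi_u(\mathbf M)=\sum_{e=(u,v)}\pi_e\,\Phi_v\big(\mathbf D(\boldsymbol\omega_e)\mathbf M\mathbf D(\boldsymbol\omega_e)^*\big).$$
Take $\mathbf M=\mathbf A_u\mathbf A_u^*$, sum over $u\ne t$, and group the edges by their heads:
$$\sum_{u\ne t}\Phi_u(\mathbf A_u\mathbf A_u^*)=\sum_{v\ne s}\Phi_v(\mathbf B_v\mathbf B_v^*)=\sum_{v\ne s}\Phi_v(\mathbf A_v\mathbf A_v^*)+\sum_{v\ne s}\Phi_v(\mathbf R_v\mathbf R_v^*).$$
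The terms $\Phi_v(\mathbf A_v\mathbf A_v^*)$ at interior nodes cancel, leaving
$$\mathbf K_\Gamma=\mathbf A_t\mathbf A_t^*+\sum_{v\ne s}\Phi_v(\mathbf R_v\mathbf R_v^*).\tag{5}$$
Taking traces gives $n=\|\mathbf A_t\|_F^2+\sum_v\|\mathbf R_v\|_F^2$. By Eq. (4),
$$\sum_v\theta_v\le\frac n{p+1},\tag{6}$$
whatever the size of the graph.

Let $\mathbf Y_j=\mathbf F_j\mathbf F_j^*$. A node with $w_v=0$ has $\mathbf R_v=\mathbf 0$, so Eq. (5) shows that $\mathbb E\mathbf Y_j=\mathbf K_\Gamma-\mathbf A_t\mathbf A_t^*$. Hence
$$\mathbf F_c\mathbf F_c^*-\mathbf K_\Gamma=\frac1d\sum_j\mathbf Y_j-\mathbb E\mathbf Y_1.\tag{7}$$
Since $\mathbf D(\boldsymbol\omega_j)$ is unitary, $\mathbf 0\preccurlyeq\mathbf Y_j\preccurlyeq\tau\mathbf I$, and $\tau\le n/(p+1)$ by Eq. (6). The norm of Eq. (7) is therefore always at most $\tau$.

Put $L=\log(2n/\delta)$. If $L/d\le1/4$, Proposition 1 with $b=\beta=\tau$ improves this to $2\tau\sqrt{L/d}$. Now $\mathbf F\mathbf F^T=\operatorname{Re}(\mathbf F_c\mathbf F_c^*)$, and taking real parts does not increase the spectral norm. This proves Eq. (3).

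Finally, each $\mathbf Y_j$ has rank at most $2p$, so $\|\mathbf F\|_F^2\le n+2p\tau\le3n$. □

**Remark.** RKS averages matrices of norm $n$, while Algorithm 1 averages matrices of norm at most $n/(p+1)$. With $p\approx d\approx l^{2/3}$ the error is about $n/l$. There are then about $l^{4/3}$ features, but their Kronecker structure makes the cost per point close to $p+d$ for small graphs and large $n$.

Three lemmas turn this remark into a theorem. The first supplies small graphs.

**Lemma 1.** *For $0<\eta<1/2$, every admissible kernel has an $\eta$-accurate graph with $m\le S=O(m\log^6(m\Delta/\eta))$.*

*Proof.* We start in one dimension and aim for error $O(\epsilon)$. The frequency is symmetric, and its absolute value has a density $f\le1$ on $[0,\infty)$. Choose a step length $h(a)$ as follows.

| Kernel | $f(a)$ proportional to | $h(a)$ |
|---|---|---|
| Gaussian | $e^{-a^2/2}$ | $1/(4+4a)$ |
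| Laplacian | $(1+a^2)^{-1}$ | $(1+a)/16$ |
| Cauchy | $e^{-a}$ | $1/4$ |

In each case $f$ is analytic on the disc of radius $4h(a)$ about $a$, and $|f|\le3f(a)$ there. Indeed, the ratio is at most $e$ in the first and third cases, and at most $(1-\sqrt2/4)^{-2}$ in the second.

Starting from $0$, lay down consecutive intervals $[a,a+h(a)]$ until the remaining mass is at most $\epsilon$. There are $O(\log(1/\epsilon))$ intervals, of total length $T=O(1/\epsilon)$.

On one interval, write $f(a+hu)=\sum_q c_qu^q$. Cauchy's estimate gives $|c_q|\le3c_04^{-q}$. Thus $\sum_{q\ge1}|c_q|\le c_0$, and truncation at degree $N$ has error at most $4^{-N}$ on $[0,1]$. Let $b_j(u)=\binom Nju^j(1-u)^{N-j}$. We have
$$u^q=\sum_{j=0}^N\frac{\binom jq}{\binom Nq}\,b_j(u),$$
with coefficients in $[0,1]$. So the truncated polynomial is a nonnegative combination of the $b_j$.

Take $N=O(\log(1/\epsilon))$ with $T4^{-N}\le\epsilon$, and normalize. Up to total variation $O(\epsilon)$, the law $f$ is then a mixture of variables $a+hU_j$, where $U_j$ has density $(N+1)b_j$.

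The binary digits of $U_j$ are generated by a chain with $N+1$ states. Binomial thinning gives the de Casteljau identities
$$b_j\Big(\frac u2\Big)=\sum_i\binom ij2^{-i}b_i(u),\qquad b_j\Big(\frac{1+u}2\Big)=\sum_i\binom{N-i}{j-i}2^{-(N-i)}b_i(u).$$
Hence $U_j$ has the law of $(\xi+U_I)/2$, where $(\xi,I)$ equals $(0,i)$ or $(1,i)$ with half the respective coefficient as its probability.

The graph first chooses a sign, an interval and an index $j$, along an edge labelled $\pm a$. It then runs this chain for $B$ layers, with label $\pm h\xi2^{-q}$ in layer $q$, and goes to the sink. Dropping the later digits changes the characteristic function on $[-\Delta,\Delta]$ by at most $T\Delta2^{-B}$. So $B=O(\log(\Delta/\epsilon))$ suffices, and the size is $O(\log^4(\Delta/\epsilon))$.

Joining $m$ such graphs in series, one per coordinate, multiplies their characteristic functions. The errors add, so $\epsilon$ of order $\eta/m$ handles the Gaussian, Laplacian and Cauchy kernels.

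For a general radial kernel, move to zero the mass of $\nu$ below $\eta/(m\Delta^2)$ and above a suitable $\sigma_{\max}=\eta^{-O(1)}$. By the moment assumption, this costs $O(\eta)$. Cover the rest by $O(\log(m\Delta/\eta))$ intervals $[a,2a)$. On each, use Gauss quadrature to replace $\nu$ by a positive measure with at most $N+1$ atoms and the same moments up to degree $N$.

The function $\sigma\mapsto e^{-\sigma\|\mathbf z\|^2/2}$ has modulus at most one on the disc $|\sigma-3a/2|\le3a/2$. Its Taylor polynomial of degree $N$ about $3a/2$ therefore has error at most $3^{-N}$ on $[a,2a]$. Taking $N=O(\log(1/\eta))$ leaves a mixture of $O(\log^2(m\Delta/\eta))$ Gaussians, with error $O(\eta)$. Join their graphs in parallel. Each is a rescaled Gaussian graph, built for range $\Delta\sqrt{\sigma_{\max}}$. Rescaling $\eta$ by a constant finishes the proof. □

The graph depends on the data only through $m$ and $\Delta$. For a general mixture, we treat its quadrature rules as part of the description of the kernel. From now on $\eta=n^{-3}$, so $S=\tilde O(m)$ for $m\le n$.

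**Lemma 2.** *Algorithm 1 takes time*
$$O\big((S+\lceil m/p\rceil\lceil d/p\rceil)\,M(n,p)+Sp^3+Sd\big).$$
*Afterwards, multiplying $\mathbf F$ or $\mathbf F^T$ by a vector takes $O((S+d/p)M(n,p))$ time, and writing out one row takes $O(pd)$ time.*

*Proof.* There are at most $S$ nodes besides the source. Each $\mathbf B_v$ has at most $2p$ columns, so a node costs $O(M(n,p)+p^3)$. Each walk costs $O(S)$. The phases come from one $n\times m$ by $m\times d$ product.

For the products, let $\mathbf E_v\in\mathbb C^{n\times d_v}$ hold the phase vectors of the $d_v$ samples drawn at $v$. Arrange the coefficients of their features as a matrix $\mathbf W_v$, with one column per sample. Up to a known scalar, node $v$ contributes
$$\big((\mathbf R_v\mathbf W_v)\circ\mathbf E_v\big)\mathbf 1\ \text{ to }\mathbf F_c\mathbf w,\qquad\mathbf R_v^*\operatorname{diag}(\mathbf y)\overline{\mathbf E_v}\ \text{ to }\mathbf F_c^*\mathbf y,$$
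where $\circ$ is the entrywise product. Each expression costs $O(\lceil d_v/p\rceil M(n,p))$, and $\sum_v\lceil d_v/p\rceil\le S+d/p$. Products with $\mathbf F$ and $\mathbf F^T$ follow by taking real and imaginary parts. Each entry of $\mathbf F$ is obtained from the stored numbers in $O(1)$ time. □

**Lemma 3.** *With probability at least $1-3\delta$, Algorithm 2 gives $\|\mathbf F\mathbf F^T-\mathbf G\mathbf G^T\|=O(\|\mathbf F\|_F^2/l)$. It uses $O(\log n)$ products with $\mathbf F$, $N$ rows of $\mathbf F$, and $\tilde O(n+rl^{1.38}\log r)$ further operations.*

*Proof.* Let $T=\|\mathbf F\|_F^2$. By the Johnson–Lindenstrauss lemma, with probability $1-\delta$ all estimates in step 1 are within a factor $1\pm\frac12$. Row $i$ then has squared norm at most $3Tq_i$, and $\|\hat{\mathbf F}\|_F^2\le3T$.

Eq. (2) with $\mu=T/l$ gives $\mathbf F^T\mathbf F\preccurlyeq2\hat{\mathbf F}^T\hat{\mathbf F}+(T/l)\mathbf I$. By Proposition 2 and Markov's inequality,
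$$\|\mathbf F\mathbf F^T-\mathbf G\mathbf G^T\|=\|\mathbf F(\mathbf I-\mathbf Q\mathbf Q^T)\|^2\le2\|\hat{\mathbf F}(\mathbf I-\mathbf Q\mathbf Q^T)\|^2+\frac Tl=O\Big(\frac Tl\Big).$$
The time for step 3 follows from Proposition 3 and fast QR decomposition [Demmel *et al.*, 2007]. □

We can now state the main result.

**Theorem 2.** *Let $k$ be admissible, $l\ge4$ and $m\le\sqrt l$. Algorithms 1 and 2 produce a factored $\mathbf G\in\mathbb R^{n\times l}$ such that, with probability at least $1-\delta$,*
$$\|\mathbf K-\mathbf G\mathbf G^T\|=O(n/l).$$
*The construction, and each product of $\mathbf G$ or $\mathbf G^T$ with a vector, take time*

*(a) $\tilde O(n\,m^{0.6}l^{0.81})$ if $n\ge l^2$;*

*(b) $\tilde O(n\,(ml)^{2/3}l^\gamma)$ if $n\ge l^{c(\gamma)}$, for any $\gamma>0$ and a suitable constant $c(\gamma)$.*

*Proof.* Choose
$$p=\lceil(l^2/m)^{1/3}\rceil,\qquad d=\lceil4mp\log(2n/\delta)\rceil.$$
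Then $p\sqrt{mp}\ge l$, so Theorem 1 gives $\|\mathbf K-\mathbf F\mathbf F^T\|\le n^{-2}+n/l$ and $\|\mathbf F\|_F^2\le3n$. Lemma 3 gives the error bound, after replacing $\delta$ by $\delta/4$.

The condition $m\le\sqrt l$ implies $m\le p$. Also, $S$ and $d/p$ are $\tilde O(m)$, and $p^3\le8l^2/m$. By Lemma 2, building $\mathbf F$ or multiplying by it costs $\tilde O(mM(n,p)+l^2)$. Since $r=\tilde O(m^{1/3}l^{4/3})$, the other work in Algorithm 2, and each product with $\mathbf Q$ or $\mathbf Q^T$, cost $\tilde O(n+m^{1/3}l^{2.72})$.

In case (a) we have $8n\ge p^3$. Padding with zeros, Proposition 3 gives $mM(n,p)=O(nmp^{1.21})=O(nm^{0.6}l^{0.81})$. The other terms are smaller, because $l^{2.72}\le nl^{0.72}$.

In case (b), take $c(\gamma)\ge3$ large enough for Proposition 3. Then $mM(n,p)=O(nmp^{1+\gamma})=O(n(ml)^{2/3}l^\gamma)$, which again dominates. □

**Remark.** The wide matrix $\mathbf F$ gives a gain even without fast matrix multiplication. With the parameters above, all its features at one point can be computed by the schoolbook method in $O(Sp^2+md+pd)=\tilde O(m^{1/3}l^{4/3})$ operations. At the same accuracy, an explicit Fastfood or Nyström feature vector costs at least order $l^2$. The former has that many entries, and the latter is multiplied by a dense matrix of order $l$.

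For radial kernels, exact kernel columns can also be computed through a matrix product. Deflating by a small number of them improves the dependence on $m$.

**Theorem 3.** *Let $k$ be an admissible radial kernel, $l\ge4$ and $m\le l$. For every $\gamma>0$ there is a $c(\gamma)$ such that, if $n\ge l^{c(\gamma)}$, a factored $\mathbf G\in\mathbb R^{n\times l}$ satisfying Eq. (1) with probability at least $1-\delta$ can be constructed in time*
$$\tilde O(n\,m^{1/3}l^{2/3+\gamma}).$$
*The same bound holds for each product of $\mathbf G$ or $\mathbf G^T$ with a vector.*

*Proof.* Run Algorithm 1 with
$$p=\lceil(l/m)^{2/3}\rceil,\qquad\mu=\frac n{Sp},\qquad d=\lceil12SpL\rceil,\qquad L=\log\frac{2n(S+1)}\delta.$$
Eqs. (4)–(7) remain valid, and now $\tau\le n/(p+1)+S\mu\le2n/p$.

Independently, let $\boldsymbol\Sigma$ sample $d$ rows uniformly, scaled as in Eq. (2). The rows of $\mathbf K^{1/2}$ have norm one. The diagonal of Eq. (5) shows that the rows of every $\mathbf R_v$ have norm at most one. So, with probability $1-\delta$, Eq. (2) holds for all these matrices at once, with $T=n$. We condition on such a $\boldsymbol\Sigma$.

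Define
$$\mathbf C=\mathbf K\boldsymbol\Sigma^T,\qquad\mathbf W=\boldsymbol\Sigma\mathbf K\boldsymbol\Sigma^T,\qquad\mathbf J=(\mathbf W+\mu\mathbf I)^{-1},\qquad\mathbf P=\mathbf I-\mathbf C\mathbf J\boldsymbol\Sigma.$$
Put $\boldsymbol\Psi=\boldsymbol\Sigma\mathbf K^{1/2}$ and $\mathbf H=\boldsymbol\Psi^T\boldsymbol\Psi+\mu\mathbf I$. Then $\mathbf C\mathbf J=\mathbf K^{1/2}\mathbf H^{-1}\boldsymbol\Psi^T$ and $\mathbf P\mathbf K^{1/2}=\mu\mathbf K^{1/2}\mathbf H^{-1}$. Eq. (2) gives $\mathbf K\preccurlyeq2\mathbf H$, and hence
$$\|\mathbf C\mathbf J\|\le\sqrt2,\qquad\|\mathbf P\mathbf K\mathbf P^T\|\le2\mu.$$
Since $\|\boldsymbol\Sigma\|\le\sqrt n$, we also have $\|\mathbf P\|^2\le6n$, and so $\|\mathbf P(\mathbf K-\mathbf K_\Gamma)\mathbf P^T\|\le6/n$.

Expanding shows that $\mathbf K-\mathbf P\mathbf K\mathbf P^T=\mathbf C(2\mathbf J-\mathbf J\mathbf W\mathbf J)\mathbf C^T$. The middle factor is positive semidefinite, because $\mathbf J\mathbf W\mathbf J\preccurlyeq\mathbf J$. Therefore the features
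$$\mathbf F'=\big[\mathbf C(2\mathbf J-\mathbf J\mathbf W\mathbf J)^{1/2},\ \mathbf P\mathbf F\big]$$
satisfy
$$\mathbf F'\mathbf F'^T-\mathbf K=\mathbf P(\mathbf F\mathbf F^T-\mathbf K)\mathbf P^T.\tag{8}$$

For any unitary diagonal $\mathbf D$, the rows of $\boldsymbol\Sigma\mathbf D\mathbf R_v$ and $\boldsymbol\Sigma\mathbf R_v$ differ only by phases. By Eqs. (2) and (4),
$$\|\mathbf P\mathbf D\mathbf R_v\|^2\le2\|\mathbf R_v\|^2+4\|\boldsymbol\Sigma\mathbf R_v\|^2\le8w_v.$$
So the matrices $\mathbf P\mathbf Y_j\mathbf P^T$ have norm at most $8\tau\le16n/p$. Their mean is $\preccurlyeq\mathbf P\mathbf K_\Gamma\mathbf P^T$, and thus has norm at most $2\mu+6/n$. Proposition 1, with Eqs. (7) and (8), gives
$$\|\mathbf K-\mathbf F'\mathbf F'^T\|=O\Big(\frac n{Sp^{3/2}}+1\Big)=O(n/l),$$
where we used $Sp^{3/2}\ge mp^{3/2}\ge l$.

Eqs. (7) and (8) also give $\mathbb E\|\mathbf F'\|_F^2\le n+6$. By Markov's inequality, $\|\mathbf F'\|_F^2=O(n)$ with probability $1-\delta$. Applying Algorithm 2 to $\mathbf F'$ and rescaling $\delta$ proves Eq. (1).

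It remains to count operations. We have $d=\tilde O(mp)$ and $mp\le2m^{1/3}l^{2/3}$. The phases, and the inner products that determine $\mathbf C$, come from two $n\times m$ by $m\times d$ products. These cost $\tilde O(M(n,mp))$. The sweep and the products with $\mathbf F$ cost $\tilde O(mM(n,p))$, apart from eigendecompositions. A product with $\mathbf C$ costs $O(nd)$. All remaining work, including the rows of $\mathbf F'$ requested by Algorithm 2, is $\tilde O(n+l^{O(1)})$. Proposition 3 completes the proof when $c(\gamma)$ is large. □

### 3.3 Impact on Learning Tasks

Chen *et al.* derive their $O(1/l)$ bound on the regularized training objective from Eq. (1) alone, so it carries over to our features. A full gradient now costs one product with $\mathbf G$ and one with $\mathbf G^T$.

Theorem 1 also reaches errors below one, where low-rank approximation is of no use in the worst case. This is the accuracy needed for KRR with a constant ridge, or equivalently for Gaussian process regression with constant noise.

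**Theorem 4.** *Let $k$ be admissible, let $\lambda>0$ be fixed, and suppose that $m$ and $\log\Delta$ are $n^{o(1)}$. Given $\mathbf y\in\mathbb R^n$, put $\boldsymbol\alpha=(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y$. In time $n^{1.98+o(1)}$ one can compute $\hat{\boldsymbol\alpha}$ such that, with probability at least $1-\delta$,*
$$\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|=O(n^{-0.004})\,\|\boldsymbol\alpha\|.$$

*Proof.* Run Algorithm 1 with $p=\lceil n^{0.66}\rceil$ and $d=\lceil n^{0.69}\rceil$, and put $\tilde{\mathbf K}=\mathbf F\mathbf F^T$. Theorem 1 gives $\|\mathbf K-\tilde{\mathbf K}\|=O(n^{-0.005}\sqrt{\log n})$. The vector $\tilde{\boldsymbol\alpha}=(\tilde{\mathbf K}+\lambda\mathbf I)^{-1}\mathbf y$ satisfies
$$\tilde{\boldsymbol\alpha}-\boldsymbol\alpha=(\tilde{\mathbf K}+\lambda\mathbf I)^{-1}(\mathbf K-\tilde{\mathbf K})\boldsymbol\alpha.$$
Since $\tilde{\mathbf K}\succcurlyeq\mathbf 0$, it suffices to compute $\tilde{\boldsymbol\alpha}$ to relative error $1/n$.

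Proposition 3 gives $M(n,p)=O(n^{1.8646})$. By Lemma 2, the construction costs $n^{1.98+o(1)}$, and a product with $\tilde{\mathbf K}$ costs $n^{1.8946+o(1)}$.

We precondition in two levels, following ideas of [Avron *et al.*, 2017] and [Dereziński *et al.*, 2025]. Put $\zeta=n^{0.17}$. Let $\mathbf Z$ be the ordinary sine and cosine RKS matrix from $O((n/\zeta)\log n)$ walks in $\Gamma$. Its rows have norm one. The argument for Eq. (2), applied to the RKS summands of norm at most $n$, shows that $\mathbf Z\mathbf Z^T+\zeta\mathbf I$ is within constant factors of $\mathbf K+\zeta\mathbf I$ in the semidefinite order.

Let $\mathbf A=\mathbf Z^T\mathbf Z+\zeta\mathbf I$. By Eq. (2), a uniform sample of $O((n/\zeta)\log n)$ rows of $\mathbf Z$ gives $\hat{\mathbf A}$ with $\frac12\mathbf A\preccurlyeq\hat{\mathbf A}\preccurlyeq\frac32\mathbf A$. Forming and inverting $\hat{\mathbf A}$ costs $\tilde O(n^{0.83\cdot2.38})\le\tilde O(n^{1.976})$. The symmetric matrix
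$$\mathbf N=\tfrac12\sum_{j=0}^{q-1}\big(\mathbf I-\tfrac12\hat{\mathbf A}^{-1}\mathbf A\big)^j\hat{\mathbf A}^{-1}$$
satisfies $\|\mathbf N-\mathbf A^{-1}\|\le(2/3)^q/\zeta$.

By the Woodbury identity, $(\mathbf I-\mathbf Z\mathbf N\mathbf Z^T)/\zeta$ differs from $(\mathbf Z\mathbf Z^T+\zeta\mathbf I)^{-1}$ by at most $n(2/3)^q$ in norm. For a suitable $q=O(\log n)$, it is therefore within constant factors of $(\mathbf K+\zeta\mathbf I)^{-1}$. It can be applied in $\tilde O(n^{1.83})$ time.

With this preconditioner, $\tilde{\mathbf K}+\lambda\mathbf I$ has condition number $O(\zeta)$. Conjugate gradients then needs $\tilde O(n^{0.085})$ iterations, which cost $n^{1.9796+o(1)}$ in total. □

The accuracy here is a small inverse power of $n$. The conditional quadratic lower bounds for KRR in [Backurs *et al.*, 2017] concern far higher accuracy, so there is no conflict.

### 3.4 Computation Analysis

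Table 1 compares the cost per point of attaining error $O(n/l)$. Logarithmic factors are omitted. For the earlier methods we also omit work that does not grow with $n$, and we allow Nyström features to remain factored.

| Method | Mapping | One product | Conditions |
|---|---|---|---|
| [Chen *et al.*, 2015] | $ml^2$ | $l$ | |
| Fastfood | $m+l^2$ | $l^2$ | radial |
| Nyström | $ml$ | $l$ | |
| Nyström with Proposition 3 | $(m+l)l^\gamma$ | $l$ | radial, $n\ge l^{c(\gamma)}$ |
| Theorem 2(a) | $m^{0.6}l^{0.81}$ | $m^{0.6}l^{0.81}$ | $m\le\sqrt l$, $n\ge l^2$ |
| Theorem 2(b) | $(ml)^{2/3}l^\gamma$ | $(ml)^{2/3}l^\gamma$ | $m\le\sqrt l$, $n\ge l^{c(\gamma)}$ |
| Theorem 3 | $m^{1/3}l^{2/3+\gamma}$ | $m^{1/3}l^{2/3+\gamma}$ | radial, $m\le l$, $n\ge l^{c(\gamma)}$ |

Table 1: Operations per data point for admissible kernels.

For any fixed $\epsilon>0$ and small enough $\gamma$, the last three rows are polynomially below $l$ when $m\le l^{0.31}$, $m\le l^{1/2-\epsilon}$ and $m\le l^{1-\epsilon}$, respectively. For radial kernels with $m\ge l$, the fourth row is already within a factor $l^\gamma$ of the size of a dense input.

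## 4 Conclusion

Spectral error $O(n/l)$ requires order $l$ features, but for the common shift-invariant kernels it does not require order $l$ operations per point. Shrinking inside the frequency sampler, and restarting from the residuals, lowers the exponent of $l$ to nearly $2/3$. It also yields subquadratic approximate KRR at a constant ridge.

The speedup needs a small frequency graph, so we do not obtain it for every shift-invariant kernel. The bounds below $nl$ keep $\mathbf G$ in factored form and rely on asymptotically fast matrix multiplication. They are theoretical results, and we report no experiments. We do not know whether the exponent $2/3$ is optimal.
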